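\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
\textbf{\LARGE Spatial Dependence Identifies the Error Law\\[2mm] in Partially Linear Binary Choice Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}\rule{1\linewidth}{.9pt}\end{center}
\noindent\textbf{\Large Abstract}\medskip\\
We study partially linear binary choice models with a spatially autoregressive error or a spatial lag. The covariates are bounded and the law of the innovations is unknown. With independent observations, this law is identified only on the range of the index, so its mean, its tails and all counterfactual probabilities outside that range are unidentified. We prove that positive spatial dependence, however weak, removes this obstruction. On lattices and irregular maps of dimension at least two, and on tree-like networks, joint choice probabilities on an arbitrarily short interval of index values determine the autoregressive parameter and the innovation law on the whole real line. The law must be determined by its moments and satisfy a generic non-degeneracy condition. It need not be smooth, symmetric or parametric. We deduce that a least squares estimator computed from one cross-section is consistent for the slopes, the non-parametric component, the autoregressive parameter and the entire innovation law.\medskip\\
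\textit{keyword:} Binary choice model, identification, limited support, linear random field, spatial econometrics.
\begin{center}\rule{1\linewidth}{.9pt}\end{center}

\section*{Introduction}
Binary outcomes on a map are usually modelled by thresholding a latent spatial autoregression with Gaussian innovations. Pinkse and Slade (1998) estimate this spatial probit model by the generalized method of moments, and Wang, Iglesias and Wooldridge (2013) by a pairwise likelihood. Ahmed and Dabo (2018), whose paper is our starting point, make the model semi-parametric by adding an unknown function to the index. Their covariates take values in compact sets, their innovations remain Gaussian, and identification of the parameters is one of their assumptions.

It is natural to ask whether normality can be dropped as well. For independent data the answer is classical. The index can be estimated without knowing the error law (Cosslett, 1983; Klein and Spady, 1993), but that law is identified only where the index varies (Manski, 1988). With bounded covariates, the mean willingness to pay and the effect of a policy that moves the index outside its observed range are therefore unidentified. The usual remedy is a regressor with large support (Lewbel, 2000; Magnac and Maurin, 2007; Khan and Tamer, 2010). For spatial binary panels, Lei (2013) and Arduini (2016) give distribution-free estimators, whose targets are the coefficients and the choice probabilities. Xu and Lee (2018) estimate an unknown innovation law in a spatial Tobit model, where the latent variable is seen on a half-line.

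We show that \emph{under spatial dependence, large support is unnecessary}. A spatial autoregression observed only through thresholds in a short interval determines its autoregressive parameter and all cumulants of order at least two of its innovations. When the moment problem is determinate, it determines the innovation law, including its location (Theorem~\ref{th1}). Consequently, every component of the partially linear model is identified (Theorem~\ref{th2}) and can be estimated consistently from one cross-section (Theorem~\ref{th3}). These results also cover the spatial lag model, an extension that Ahmed and Dabo leave for future work.

The reason is that a shock of any size is attenuated as it travels, so its effect on distant sites falls within the observed interval. The $m$th cumulant thus leaves a trace in the joint behaviour of $m$ distant sites. The difficulty is that this trace can be hidden by exponentially larger terms, which involve the unobserved part of the law. We remove them in two steps. First, we construct test functions supported in the interval that act like exponentials on all the relevant terms, under two competing laws at once. This allows us to take logarithms, as one would with a moment generating function. Second, we place the sites so that their total distance to a common centre is smaller than their total distance to any one of them. The second step is where two dimensions, or branching, are used.

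The closest results that we know concern other models. Kwa\'snicki (2020) proves by complex analysis that a random walk is determined by its marginal laws on a half-line. In random coefficient models, moment determinacy is known to compensate for limited variation of the regressors (Beran and Millar, 1994; Fox et al., 2012; Gaillac and Gautier, 2021), and we borrow from that literature the passage from moments to a law. There the moments are reached by varying a regressor that multiplies the unobservable, and no such regressor exists here. Reading the cumulants of the innovations from a \emph{fully observed} linear process is classical (see Lii and Rosenblatt, 1982). Our proofs also use the Green metric of a random walk (Blach\`ere and Brofferio, 2007) and a theorem of Kirchheim (1994).

Section~\ref{sec1} presents the model and the estimator, and Section~\ref{sec2} the assumptions and results. Section~\ref{sec3} comments on computation. The proofs are in the Appendix.

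\section{Model}\label{sec1}
Fix a constant $C_0\ge1$. A \emph{network} is a finite or countable set $V$ of sites with symmetric weights $c_{ij}=c_{ji}\in\{0\}\cup[1,C_0]$ such that $c_{ii}=0$ and $1\le c_i:=\sum_jc_{ij}\le C_0$. Its spatial weight matrix is $W_{ij}=c_{ij}/c_i$. The main example is a row-normalized contiguity matrix. Sites with $c_{ij}>0$ are neighbours, $d(i,j)$ is the graph distance, and $B(i,r)=\{j:d(i,j)\le r\}$.

Let the $\varepsilon_i$ be independent with common law $F$, and independent of the covariates $\omega_i=(X_i,Z_i)\in\mathcal X\times\mathcal Z$. For $0\le\lambda<1$, the solution of $U=\lambda WU+\varepsilon$ is
\begin{equation}\label{U}
U_i=\sum_jA_{ij}\varepsilon_j,\qquad A=A(\lambda)=\sum_{k\ge0}\lambda^kW^k .
\end{equation}
Put $v_i=X_i^T\beta+g(Z_i)$. We observe the covariates and $Y_i=\mathbb I(Y_i^*\ge0)$, where the latent variable follows one of the two models
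\[
\text{(SAE)}\quad Y^*=v+U,\qquad\qquad\text{(SAR)}\quad Y^*=\lambda WY^*+v+\varepsilon .
\]
The network and the choice of model are known. In both cases
\[
Y_i=\mathbb I\big(G_i(\theta;\omega)+U_i\ge0\big),\qquad\theta=(\beta,\lambda,g,F),
\]
with $G=v$ in (SAE) and $G=Av$ in (SAR). The model of Ahmed and Dabo is (SAE) with Gaussian $F$. Since the scale and location of $F$ are now free, we normalize $\beta_1=1$ and $g(z_*)=0$ for a fixed $z_*\in\mathcal Z$. The true parameter is $\theta_0$.

Throughout, $\mathcal X\subset\R^p$ and $\mathcal Z\subset\R^q$ are compact and connected, $\mathcal X$ has non-empty interior, and $g$ is continuous. The possible values of $-G_i(\theta_0;\omega)$ then form a compact interval that does not depend on $i$. We denote its interior by $J_0$. It may be arbitrarily short. The conditional law of the outcomes is described by the probabilities
\[
p_S(\theta;\omega)=\Prob_{\lambda,F}\big(U_i\ge-G_i(\theta;\omega)\text{ for all }i\in S\big),\qquad S\subset V\text{ finite}.
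\]

\subsection{Estimation Procedure}
The data are one cross-section on a network $V_n$ with $n$ sites. As $n$ varies they form a triangular array. Write $Y_S=\prod_{j\in S}Y_j$, and let $r_n\to\infty$ be integers, growing as slowly as one likes. We fit products of nearby outcomes by least squares:
\begin{equation}\label{Q}
Q_n(\theta)=\frac1n\sum_{i\in V_n}\sum_{r=0}^{r_n}2^{-r-|B(i,r)|}\sum_{S\subset B(i,r)}\big(Y_S-p_S(\theta;\omega)\big)^2 .
\end{equation}
The estimator $\hat\theta=(\hat\beta,\hat\lambda,\hat g,\hat F)$ is any random element of the parameter set $\Theta$ such that
\begin{equation}\label{est}
Q_n(\hat\theta)\le\inf_\Theta Q_n+o_p(1).
\end{equation}

\section{Large sample properties}\label{sec2}
We begin with identification, which concerns an infinite network. A \emph{$k$-grid} is a map $\phi:\{0,\dots,k\}^2\to V$ such that
\[
C_0^{-1}|u-u'|-C_0\le d(\phi(u),\phi(u'))\le C_0|u-u'|\qquad\text{for all }u,u'.
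\]
A network is \emph{wide} if it contains a $k$-grid for every $k$, or if it is a tree whose degrees are all at least three. The lattices $\mathbb Z^N$, $N\ge2$, with rook or queen contiguity are wide. So is any irregular map of the plane with cells of bounded diameter whose graph distance is comparable to Euclidean distance. No stationarity is required.

A probability law $P$ is an \emph{exponential polynomial on} an open interval $J$ if, for some non-zero real polynomial $Q$,
\[
\int Q(\partial)h\,dP=0\qquad\text{for all }h\in C_c^\infty(J),
\]
where $\partial h=h'$. Equivalently, $P$ has on $J$ a density that is a finite linear combination of functions $t^ke^{zt}$, $z\in\mathbb C$. This includes the case $P(J)=0$.

\begin{theorem}\label{th1}
On a wide network, let $U$ and $\tilde U$ be the fields (\ref{U}) with parameters $(\lambda,F)$ and $(\tilde\lambda,\tilde F)$. Assume that $0<\lambda<1$ and $0\le\tilde\lambda<1$, that $F$ and $\tilde F$ have moments of all orders, and that $F$ is not a point mass. Let $J$ be an open interval on which no law in the weak closure of $\{\mathrm{law}(U_i):i\in V\}$ is an exponential polynomial. Suppose that
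\begin{equation}\label{eq}
\Prob(U_i\ge t_i,\ i\in S)=\Prob(\tilde U_i\ge t_i,\ i\in S)\qquad\text{for all finite }S\subset V\text{ and }t\in J^S .
\end{equation}
Then $\tilde\lambda=\lambda$, and $F$ and $\tilde F$ have the same cumulants of every order $m\ge2$. If $F$ is determined by its moments, then $\tilde F=F$.
\end{theorem}

\begin{theorem}\label{th2}
Consider (SAE) or (SAR) on a wide network. Assume that $0<\lambda_0<1$, that $F_0$ has moments of all orders and is determined by them, and that under $\theta_0$ no law in the weak closure of $\{\mathrm{law}(U_i):i\in V\}$ is an exponential polynomial on an open subinterval of $J_0$. Let $\theta$ be any parameter whose law $F$ has moments of all orders. If $p_S(\theta;\omega)=p_S(\theta_0;\omega)$ for all finite $S$ and all $\omega\in(\mathcal X\times\mathcal Z)^V$, then $\theta=\theta_0$.
\end{theorem}

\begin{remark}\rm
The hypotheses on dependence, geometry and non-degeneracy in Theorem~\ref{th1} cannot simply be deleted. Let $J$ be bounded.

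(a) If $\lambda=0$, the mass of $F$ to the right of $J$ can be rearranged freely.

(b) Suppose that $\lambda>0$ but the components of the network have bounded size, so that $A_{ij}\ge a>0$ within components. Take $F=(F_1+F_2)/2$, with $F_1$ carried by $[-M,M]$ and $F_2$ by $[M',\infty)$, where $M'>0$ and $aM'-M/(1-\lambda)>\sup J$. One innovation drawn from $F_2$ pushes its whole component above $J$. Hence the probabilities in (\ref{eq}) do not depend on $F_2$. The non-degeneracy condition holds here if, for instance, $F_1$ has an atom in $(1-\lambda)J$.

(c) If $F$ is carried by $[-2,-1]\cup[1,2]$, $\lambda\le1/4$ and $J=(-1/3,1/3)$, then $\{U_i\ge t\}=\{\varepsilon_i>0\}$ for $t\in J$, on any network. Neither $\lambda$ nor $F$ is identified.
\end{remark}

For estimation we use the following assumptions. Call $i$ a \emph{$k$-site} if $i=\phi(0,0)$ for some $k$-grid $\phi$, or if $B(i,k)$ induces a tree and all sites of $B(i,k-1)$ have degree at least three.\medskip

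\noindent{\bf Assumption A1. (Geometry).} For every $k$, $\liminf_n n^{-1}\#\{k\text{-sites of }V_n\}>0$.\medskip

\noindent{\bf Assumption A2. (Covariates).} There is a finite measure $\mu$ with support $\mathcal X\times\mathcal Z$ such that, for all $i$ and $n$, the conditional law of $\omega_i$ given $(\omega_j)_{j\ne i}$ is almost surely at least $\mu$.\medskip

\noindent{\bf Assumption A3. (Parameters).} $\lambda_0>0$ and $\theta_0\in\Theta=\Theta_\beta\times[0,\bar\lambda]\times\mathcal G\times\mathcal F$. Here $\bar\lambda<1$, the sets $\Theta_\beta\subset\{\beta:\beta_1=1\}$ and $\mathcal G\subset\{g\in C(\mathcal Z):g(z_*)=0\}$ are compact, and, for a constant $C_1\ge4$,
\[
\mathcal F=\Big\{F:\ F\text{ has a density bounded by }C_1,\ \int e^{|t|/C_1}\,dF(t)\le C_1\Big\}.
\]

\noindent{\bf Assumption A4. (Non-degeneracy).} Let $\mathcal P$ be the set of weak limit points, as $n\to\infty$, of the laws under $\theta_0$ of $U_i$, $i\in V_n$. No element of $\mathcal P$ is an exponential polynomial on an open subinterval of $J_0$.

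\begin{remark}\rm
The lower limit in A1 may depend on $k$. Thus A1 holds for growing square lattices, and also, almost surely, when each lattice site is retained independently with a fixed positive probability and isolated sites are discarded. Assumption A2 allows covariates that are spatially dependent and not identically distributed. In A3, $\mathcal G$ can be a H\"older ball of any positive exponent. The class $\mathcal F$ is weakly compact, and its elements are determined by their moments. The next proposition shows that A4 is mild.
\end{remark}

\begin{proposition}\label{prop1}
(i) Assumption A4 holds if the characteristic function $\varphi_0$ of $F_0$ satisfies $\int e^{a|t|}|\varphi_0(t)|\,dt<\infty$ for some $a>0$. This covers the normal, logistic and Gumbel laws, their finite mixtures, and their convolutions with other laws.

(ii) There is a meagre subset of $\mathcal F$ outside which A4 holds for all networks, all $\lambda_0\le\bar\lambda$ and all intervals $J_0$.
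\end{proposition}

Even in case (i), Theorem~\ref{th2} is not a consequence of analytic continuation, because the competing law $F$ need not be smooth. For example, if the joint choice probabilities on the observed range are those of a spatial probit with $\lambda_0>0$, then innovations having all moments must be exactly Gaussian.

\begin{theorem}\label{th3}
In either model, under Assumptions A1--A4,
\[
|\hat\beta-\beta_0|+|\hat\lambda-\lambda_0|+\sup_{z\in\mathcal Z}|\hat g(z)-g_0(z)|+\sup_{t\in\R}|\hat F(t)-F_0(t)|=o_p(1).
\]
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions A1--A4, every moment of $\hat F$ converges in probability to that of $F_0$. Moreover, choice probabilities are estimated consistently at all index values, observed or not:
\[
\max_{i\in V_n}\ \sup_{t\in\R}\big|\Prob_{\hat\lambda,\hat F}(U_i\ge t)-\Prob_{\lambda_0,F_0}(U_i\ge t)\big|=o_p(1).
\]
\end{corollary}
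\textbf{Proof of Corollary~\ref{cor}.} In $\mathcal F$, weak convergence implies convergence of moments and convergence in the Wasserstein distance $\mathcal W_1$. By (\ref{U}), the $\mathcal W_1$ distance between the two laws of $U_i$ is at most $C\{\mathcal W_1(\hat F,F_0)+|\hat\lambda-\lambda_0|\}$, with $C$ independent of $i$ and $n$. Both laws have densities bounded by $C_1$, because $A_{ii}\ge1$. Their Kolmogorov distance is therefore at most a constant times the square root of their $\mathcal W_1$ distance. $\quad\square$

\section{Computation of the estimates}\label{sec3}
Condition (\ref{est}) leaves room for two approximations. First, the proof of Theorem~\ref{th3} shows that the functions $Q_n$ are equicontinuous. One may therefore minimize over any finite nets of $\Theta$ whose mesh tends to zero. Second, one may stop the series in (\ref{U}) at $k=l$. This changes $G_j+U_j$ by $O(\bar\lambda^l)$ in $L^1$. Since $U_j$ has a bounded density, Markov's inequality gives
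\begin{equation}\label{trunc}
\Prob(\text{truncation changes }Y_j\mid\omega)\le C\bar\lambda^{l/2},
\end{equation}
uniformly in $j$, $n$, $\omega$ and $\theta$. The terms of (\ref{Q}) with $r>r_0$ contribute at most $2^{-r_0}$, so any choice $l=l_n\to\infty$ changes $Q_n$ by $o(1)$ uniformly. No $n$-dimensional integral is needed: the dimension of the integrals may grow arbitrarily slowly.

\section*{Discussion}
Spatial dependence is usually treated as an obstacle in discrete choice models. The results above show that it also supplies information that independent data lack. In the partially linear spatial probit model with compact covariates, normality can be dropped, and the law that replaces it can be learned on the whole line.

Several questions remain open. We prove consistency, but no rate of convergence or limit law. The signals used in the proof are small, and we expect the tails of $F$ to be estimated slowly when $J_0$ is short or $\lambda_0$ is close to zero. The proofs need $\lambda\ge0$ and a symmetric neighbour relation, so nearest-neighbour weights must be symmetrized. They do not cover heavy-tailed innovations or the chain $\mathbb Z$. On that chain the median of an odd number of sites is one of the sites, and the construction in Lemma~\ref{l3} is unavailable.

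\section{Appendix}
Lemmas \ref{l1}--\ref{l3} concern a fixed $\lambda\in(0,1)$ and innovations with moments of all orders. The positive constants $c$ and $C$ may change from line to line, but never depend on the sites or on the scale $R$. By Minkowski's inequality, $\|\sum_ja_j\varepsilon_j\|_{L^k}\le C_k\sum_j|a_j|$ for every $k$. We use this without further comment. In particular, the laws of the $U_i$ are tight.

\begin{lemma}\label{l1}
We have $A_{ii}\ge1$, $0\le A_{ij}\le C_0A_{ji}$, $\sum_jA_{ij}=(1-\lambda)^{-1}$, and
\begin{equation}\label{tail}
\sum_{j\notin B(i,l)}A_{ij}\le\frac{\lambda^l}{1-\lambda}.
\end{equation}
On each component, $\rho(i,j)=-\log(A_{ij}/A_{jj})$ satisfies the triangle inequality, and
\[
c\,d(i,j)\le\rho(i,j)\le C\,d(i,j),\qquad|\rho(i,j)-\rho(j,i)|\le C,\qquad e^{-\rho(i,j)}\le A_{ij}\le Ce^{-\rho(i,j)}.
\]
On a tree, $\rho$ is additive along shortest paths.
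\end{lemma}
\subsection*{Proof of Lemma \ref{l1}}
The matrix $W$ is stochastic, $c_iW_{ij}=c_jW_{ji}$, and $(W^k)_{ij}=0$ for $k<d(i,j)$. This gives the first sentence. Let $T_j$ be the hitting time of $j$ by the Markov chain with transition matrix $W$. The strong Markov property gives $A_{ij}/A_{jj}=\E_i\lambda^{T_j}$ and
\[
\E_i\lambda^{T_k}\ge\E_i\lambda^{T_j}\,\E_j\lambda^{T_k},
\]
with equality when every path from $i$ to $k$ visits $j$. Also $(\lambda/C_0)^{d(i,j)}\le\E_i\lambda^{T_j}\le\lambda^{d(i,j)}$. The remaining bounds follow from $1\le A_{jj}\le(1-\lambda)^{-1}$ and $A_{ij}\le C_0A_{ji}$. $\quad\square$

\begin{lemma}\label{l2}
Let $h_1,h_2\in C_c^\infty(\R)$, $\sigma^2=\mathrm{Var}(\varepsilon_j)$ and $\Sigma_{xy}(\lambda)=\sum_jA_{xj}A_{yj}$. For sites $x,y$ in the same component, as $d(x,y)\to\infty$,
\[
\mathrm{Cov}\big(h_1(U_x),h_2(U_y)\big)=\Sigma_{xy}(\lambda)\big\{\sigma^2\,\E h_1'(U_x)\,\E h_2'(U_y)+o(1)\big\}.
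\]
\end{lemma}
\subsection*{Proof of Lemma \ref{l2}}
Number the sites, let $\E^{j}$ denote expectation given $\varepsilon_1,\dots,\varepsilon_j$, and put $D_j=\E^j-\E^{j-1}$. Write $a_j=A_{xj}$, $b_j=A_{yj}$ and $\bar\varepsilon_j=\varepsilon_j-\E\varepsilon_j$. A Taylor expansion around $U_x-a_j\bar\varepsilon_j$, which does not depend on $\varepsilon_j$, gives
\[
D_jh_1(U_x)=a_j\bar\varepsilon_j\,\E^{j-1}h_1'(U_x)+O_{L^2}(a_j^2).
\]
The same holds for $h_2(U_y)$ with $b_j$. Since $\|D_jh_1'(U_x)\|_{L^2}\le Ca_j$ and $\|D_jh_2'(U_y)\|_{L^2}\le Cb_j$, orthogonality of martingale differences gives
\[
\E\big[\E^{j-1}h_1'(U_x)\,\E^{j-1}h_2'(U_y)\big]=\E h_1'(U_x)\,\E h_2'(U_y)+O(\Sigma_{xy}).
\]
The covariance equals $\sum_j\E[D_jh_1(U_x)D_jh_2(U_y)]$, which is therefore
\[
\sigma^2\Sigma_{xy}\,\E h_1'(U_x)\,\E h_2'(U_y)+O\Big(\Sigma_{xy}^2+\sum_ja_jb_j(a_j+b_j)\Big).
\]
By (\ref{tail}), $\Sigma_{xy}\to0$. By Lemma~\ref{l1}, $a_jb_j\le C_0A_{xj}A_{jy}\le CA_{xy}$, so the last sum is $O(A_{xy})$. This is $o(\Sigma_{xy})$, because
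\[
C_0\Sigma_{xy}\ge(A^2)_{xy}=\sum_{k\ge d(x,y)}(k+1)\lambda^k(W^k)_{xy}\ge d(x,y)A_{xy}.\qquad\square
\]

The next lemma selects the sites from which the $m$th cumulant will be read.

\begin{lemma}\label{l3}
Let the network be wide and let $m\ge3$. There is an integer $K>m$ and, along a sequence $R\to\infty$, there are sites $x_1,\dots,x_m$ in one component and partitions $V=B_0\cup B_1\cup\dots\cup B_m$ with $x_a\in B_a$, such that the quantities
\[
\tau_{ab}=\sum_{j\in B_b}A_{x_aj},\qquad\eta=\max_{1\le a\le m}\sum_{j\notin B_a}A_{x_aj},\qquad s=\sum_{j\in B_0}\prod_{a=1}^mA_{x_aj}
\]
satisfy $s>0$ and
\begin{equation}\label{scales}
\eta\to0,\qquad\eta^K=o(s),\qquad\prod_{1\le a\le m,\ a\ne b}\tau_{ab}=o(s)\quad(b=1,\dots,m).
\end{equation}
\end{lemma}
\subsection*{Proof of Lemma \ref{l3}}
We first find sites $o,x_1,\dots,x_m$, with mutual graph distances between $cR$ and $CR$, such that
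\begin{equation}\label{star}
\sum_{a=1}^m\rho(x_a,x_b)\ge\sum_{a=1}^m\rho(x_a,o)+cR\qquad(b=1,\dots,m).
\end{equation}

\noindent\underline{\textbf{Trees.}} Fix $o$ and $m$ rays from $o$ that are disjoint outside a fixed ball. Choose $x_a$ on the $a$th ray with $\rho(x_a,o)=R+O(1)$. By Lemma~\ref{l1}, $\rho(x_a,x_b)=2R+O(1)$ for $a\ne b$. Then (\ref{star}) holds because $2(m-1)>m$.\medskip

\noindent\underline{\textbf{Grids.}} Let $\phi_R$ be an $R$-grid, and define on $[0,1]^2$
\[
\rho_R(u,u')=R^{-1}\rho\big(\phi_R(\lfloor Ru\rfloor),\phi_R(\lfloor Ru'\rfloor)\big).
\]
These functions satisfy the triangle inequality. Up to errors $O(1/R)$, they are symmetric and lie between $c|u-u'|$ and $C|u-u'|$. By a diagonal argument, a subsequence converges pointwise to a metric $\rho_\infty$ with $c|u-u'|\le\rho_\infty(u,u')\le C|u-u'|$.

Theorem~2 of Kirchheim (1994) states that if $f$ is a Lipschitz map from $\R^N$ to a metric space, then at almost every $u_0$ there is a seminorm $\|\cdot\|_*$ such that
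\[
\mathrm{dist}\big(f(u_0+u),f(u_0+u')\big)=\|u-u'\|_*+o(|u|+|u'|).
\]
Apply it to the Euclidean projection of $\R^2$ onto the square, equipped with $\rho_\infty$, and take $u_0$ in the interior of the square. The lower bound on $\rho_\infty$ shows that $\|\cdot\|_*$ is a norm. We claim that there are $u_1,\dots,u_m\in\R^2$ with
\begin{equation}\label{norm}
\sum_a\|u_a-u_b\|_*>\sum_a\|u_a\|_*\qquad(b=1,\dots,m).
\end{equation}
Let $w$ be a point of the unit ball of $\|\cdot\|_*$ with largest Euclidean length. Let $e$ be orthogonal to $w$, with $\|e\|_*=1/2$. Then $\|w\|_*=1$ and $\|w\pm e\|_*>1$. Write $m=2l+1$ or $m=2l+2$ with $l\ge1$.
\begin{itemize}
\item If $m=2l+1$, take $l$ copies each of $e$ and $-e$, and one copy of $w$. The right side of (\ref{norm}) is $l+1$. The left side is $l+\|w\mp e\|_*>l+1$ at $u_b=\pm e$, and exceeds $2l\ge l+1$ at $u_b=w$.
\item If $m=2l+2$, add the point $-w$. The right side is $l+2$. The left side is $l+\|w-e\|_*+\|w+e\|_*>l+2$ at $u_b=\pm e$, and exceeds $2l+2$ at $u_b=\pm w$.
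\end{itemize}
A small perturbation makes the $u_a$ distinct and non-zero, and preserves (\ref{norm}). For a small fixed $t>0$ and large $R$ in the subsequence, the sites $o=\phi_R(\lfloor Ru_0\rfloor)$ and $x_a=\phi_R(\lfloor R(u_0+tu_a)\rfloor)$ have the required properties.\medskip

\noindent\underline{\textbf{The partition.}} Let $B_a=B(x_a,\delta R)$ for $a\ge1$, and let $B_0$ be the rest of $V$. For small $\delta>0$ the balls are disjoint and $o\in B_0$. Hence
\begin{equation}\label{slow}
s\ge\exp\Big(-\sum_a\rho(x_a,o)\Big)\ge e^{-CR}.
\end{equation}
For $b\ge1$ and $j\in B_b$ we have $\rho(x_a,j)\ge\rho(x_a,x_b)-C\delta R$, and $|B_b|\le(C_0+1)^{\delta R}$. Thus $\tau_{ab}\le Ce^{C\delta R-\rho(x_a,x_b)}$. By (\ref{star}) and (\ref{slow}),
\[
\prod_{a\ne b}\tau_{ab}\le Ce^{(C\delta-c)R}\,s,
\]
with constants independent of $\delta$. Fix $\delta$ so small that this is $o(s)$. By (\ref{tail}), $\eta\le\lambda^{\delta R}/(1-\lambda)$. In view of (\ref{slow}), $\eta^K=o(s)$ for a sufficiently large fixed $K$. $\quad\square$\medskip

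No non-zero function of compact support solves $h'=rh$. The next lemma shows that this equation can nevertheless be imposed on any finite number of linear functionals, with a bound on $h$ that does not depend on the functionals.

\begin{lemma}\label{l4}
Let $P$ be a law that is not an exponential polynomial on $J$, and let $\mathcal R$ be a set of $N+1$ real numbers. There is a bounded subset $\mathcal H$ of a finite-dimensional subspace of $C_c^\infty(J)$ with the following property. For any linear functionals $\ell_1,\dots,\ell_N$ on $C_c^\infty(J)$, there exist $r\in\mathcal R$ and $h\in\mathcal H$ such that
\[
\int h\,dP=1,\qquad\ell_k(h'-rh)=0\quad(k=1,\dots,N).
\]
\end{lemma}
\subsection*{Proof of Lemma \ref{l4}}
Put $Q(t)=\prod_{r\in\mathcal R}(t-r)$ and $Q_r(t)=Q(t)/(t-r)$. The polynomials $Q_r$ are linearly independent. By the hypothesis on $P$, so are the $N+1$ functionals $L_r(w)=\int Q_r(\partial)w\,dP$. Hence there is a subspace $E\subset C_c^\infty(J)$ of dimension $N+1$ on which $\|w\|=\max_r|L_r(w)|$ is a norm. Let
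\[
\mathcal H=\{Q_r(\partial)w:\ r\in\mathcal R,\ w\in E,\ \|w\|=1\}.
\]
The $N$ linear equations $\ell_k(Q(\partial)w)=0$ have a solution $w\in E$ with $\|w\|=1$. After changing its sign if necessary, $L_r(w)=1$ for some $r$. The function $h=Q_r(\partial)w$ satisfies $\int h\,dP=1$ and $h'-rh=Q(\partial)w$. $\quad\square$

\section*{Proof of Theorem \ref{th1}}
For $h\in C_c^\infty(J)$ we have $h(u)=\int_Jh'(t)\mathbb I(u\ge t)\,dt$. Hence (\ref{eq}) implies, for distinct sites $x_a$ and $h_a\in C_c^\infty(J)$,
\begin{equation}\label{test}
\E\prod_ah_a(U_{x_a})=\E\prod_ah_a(\tilde U_{x_a}).
\end{equation}
Let $\kappa_m$ and $\tilde\kappa_m$ be the cumulants of $F$ and $\tilde F$.\medskip

\noindent\underline{\textbf{Step 1: the autoregressive parameter and the variance.}}
Take pairs of sites with $d(x,y)$ finite and tending to infinity. Along a subsequence, the laws of $U_x$ and $U_y$ converge to some $P_1$ and $P_2$. These are not exponential polynomials on $J$, so there are $h_1,h_2\in C_c^\infty(J)$ with $\int h_a'\,dP_a\ne0$. By Lemma~\ref{l2} and $\kappa_2>0$, the covariance of $h_1(U_x)$ and $h_2(U_y)$ is eventually non-zero. By (\ref{test}) the same is true for $\tilde U$, so $\tilde\lambda>0$ and $\tilde\kappa_2>0$. Applying Lemma~\ref{l2} to both fields, and (\ref{test}) also to $h_1'$ and $h_2'$, we obtain
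\[
\Sigma_{xy}(\tilde\lambda)/\Sigma_{xy}(\lambda)\longrightarrow\kappa_2/\tilde\kappa_2\in(0,\infty).
\]
Now $\Sigma_{xy}(\cdot)$ is a power series with non-negative coefficients and no term of degree below $d(x,y)$. The ratio would thus tend to $0$ if $\tilde\lambda<\lambda$, and to $\infty$ if $\tilde\lambda>\lambda$. Therefore $\tilde\lambda=\lambda$ and $\tilde\kappa_2=\kappa_2$. From now on the two fields share the matrix $A$.\medskip

\noindent\underline{\textbf{Step 2: choice of test functions.}}
Fix $m\ge3$, and take $K$, the sites and the partitions of Lemma~\ref{l3}. Along a subsequence, the law of each $U_{x_b}$ converges to some $P_b$. Define
\[
\xi_{ab}=\sum_{j\in B_b}A_{x_aj}\varepsilon_j\quad(1\le a\le m,\ 0\le b\le m),\qquad T_a=\xi_{aa},\qquad E_a=\sum_{b\ne a}\xi_{ab}.
\]
Then $U_{x_a}=T_a+E_a$, and $E_a$ is $O(\eta)$ in every $L^k$. The \emph{blocks} $(\xi_{ab})_{1\le a\le m}$, $b=0,\dots,m$, are independent.

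For each $b\ge1$, consider the functionals
\[
w\longmapsto\E\Big[w^{(l)}(T_b)\prod_{a\ne b}\xi_{ab}^{\gamma_a}\Big],\qquad0\le l<K,\quad|\gamma|<K,
\]
together with the same functionals formed under $\tilde F$. Their total number $N$ does not depend on $R$. Apply Lemma~\ref{l4} to $P_b$ twice, with $\mathcal R=\{0,\dots,N\}$ and with $\mathcal R=\{N+1,\dots,2N+1\}$. We obtain pairs $(r_b^0,h_b^0)$ and $(r_b^1,h_b^1)$, depending on $R$, with $r_b^1-r_b^0\ge1$. Either pair $(r_b,h_b)$ satisfies
\begin{equation}\label{expo}
\E\Big[h_b^{(l)}(T_b)\prod_{a\ne b}\xi_{ab}^{\gamma_a}\Big]=r_b^{\,l}\ \E\Big[h_b(T_b)\prod_{a\ne b}\xi_{ab}^{\gamma_a}\Big],\qquad l<K,\quad|\gamma|<K,
\end{equation}
under both $F$ and $\tilde F$.

The functions $h_b$ stay in a bounded subset of a fixed finite-dimensional space. So each of their derivatives is bounded uniformly in $R$, and $\E h_b(U_{x_b})=\int h_b\,dP_b+o(1)$. Using (\ref{test}) and the bound on $E_b$, we get
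\begin{equation}\label{one}
\E h_b(T_b)\to1\qquad\text{under both }F\text{ and }\tilde F.
\end{equation}
Steps 3 and 4 are written for $F$. They use only (\ref{scales}), (\ref{expo}), (\ref{one}) and finiteness of moments, so they apply equally to $\tilde F$.\medskip

\noindent\underline{\textbf{Step 3: factorization.}}
Choose one of the two pairs $(r_a,h_a)$ for each $a$. Taylor's formula gives
\[
\E\prod_ah_a(U_{x_a})=\sum_{|\alpha|<K}\frac1{\alpha!}\,\E\prod_ah_a^{(\alpha_a)}(T_a)E_a^{\alpha_a}+O(\eta^K).
\]
Expand $\prod_aE_a^{\alpha_a}$ into monomials in the $\xi_{ab}$, $a\ne b$. Each resulting expectation is a product over the blocks. In the factor of block $b\ge1$, (\ref{expo}) allows us to replace $h_b^{(\alpha_b)}$ by $r_b^{\alpha_b}h_b$. Put
\[
e_K(t)=\sum_{k<K}\frac{t^k}{k!},\qquad\zeta_b=\sum_{1\le a\le m,\ a\ne b}r_a\xi_{ab}\quad(0\le b\le m).
\]
Since $\sum_ar_aE_a=\sum_b\zeta_b$, reassembling the monomials gives
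\[
\E\prod_ah_a(U_{x_a})=\E\Big[e_K\Big(\sum_{b=0}^m\zeta_b\Big)\prod_{a=1}^mh_a(T_a)\Big]+O(\eta^K).
\]
The polynomial $e_K(\sum_b\zeta_b)-\prod_be_K(\zeta_b)$ contains only monomials of degree at least $K$, and each $\zeta_b$ is $O(\eta)$ in every $L^k$. By independence of the blocks,
\[
\E\prod_ah_a(U_{x_a})=\prod_{b=0}^mM_b+O(\eta^K),\qquad M_0=\E e_K(\zeta_0),\qquad M_b=\E\big[h_b(T_b)e_K(\zeta_b)\big].
\]
All the $M_b$ tend to one, by (\ref{one}). Hence, for large $R$,
\begin{equation}\label{log}
\log\E\prod_ah_a(U_{x_a})=\sum_{b=0}^m\log M_b+O(\eta^K).
\end{equation}

\noindent\underline{\textbf{Step 4: differencing.}}
Let $\Delta_a$ denote the value at $(r_a^1,h_a^1)$ minus the value at $(r_a^0,h_a^0)$, and let $\Delta=\Delta_1\cdots\Delta_m$. We apply $\Delta$ to each term of (\ref{log}).

Let $b\ge1$ and fix the choice of $h_b$. Then $M_b=\Pi\big((r_a\tau_{ab})_{a\ne b}\big)$, where
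\[
\Pi(y)=\E\Big[h_b(T_b)\,e_K\Big(\sum_{a\ne b}y_a\,\xi_{ab}/\tau_{ab}\Big)\Big].
\]
The polynomial $\Pi$ does not depend on the choices made for $a\ne b$. Its coefficients are bounded uniformly in $R$, because the $\xi_{ab}/\tau_{ab}$ have bounded moments, and $\Pi(0)\to1$. So $\log\Pi$ has bounded derivatives of order $m-1$ on a fixed neighbourhood of $0$. The difference $(\prod_{a\ne b}\Delta_a)\log M_b$ is the integral of the mixed derivative of $\log\Pi$ over a box in this neighbourhood, of volume $O(\prod_{a\ne b}\tau_{ab})$. This holds for both choices of $h_b$, so (\ref{scales}) gives
\begin{equation}\label{hub}
\Delta\log M_b=o(s)\qquad(b=1,\dots,m).
\end{equation}

Now let $b=0$. The function $z\mapsto\log\E e_K(z\zeta_0)$ is analytic and uniformly bounded on a complex disc $|z|\le c/\eta$. Its derivatives at $0$ of orders $1,\dots,K-1$ are the cumulants of $\zeta_0$. By Cauchy's estimates and additivity of cumulants,
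\[
\log M_0=\sum_{k=1}^{K-1}\frac{\kappa_k}{k!}\sum_{j\in B_0}\Big(\sum_{a=1}^mr_aA_{x_aj}\Big)^k+O(\eta^K).
\]
The operator $\Delta$ annihilates every monomial in $r_1,\dots,r_m$ that omits one of the variables. The terms with $k<m$ therefore disappear. For $k=m$ only the monomial $m!\prod_ar_aA_{x_aj}$ remains. The terms with $k>m$ contribute $O(\eta s)$, since $A_{x_aj}\le\eta$ for $j\in B_0$. Combining this with (\ref{scales}), (\ref{log}) and (\ref{hub}), we obtain
\begin{equation}\label{formula}
\kappa_m=\lim_{R\to\infty}\ \frac{\Delta\log\E\prod_ah_a(U_{x_a})}{s\prod_a(r_a^1-r_a^0)} .
\end{equation}
The same formula holds for $\tilde\kappa_m$ and $\tilde U$, with the same sites, test functions and denominator. By (\ref{test}), $\tilde\kappa_m=\kappa_m$.\medskip

\noindent\underline{\textbf{Step 5: location.}}
Suppose that $F$ is determined by its moments. The translate of $\tilde F$ that has the mean of $F$ has all the moments of $F$, so it equals $F$. Hence $\tilde U_i$ has the law of $U_i+b$ for some constant $b$, and (\ref{eq}) gives $\Prob(U_i\ge t)=\Prob(U_i\ge t-b)$ for all $t\in J$. If $b\ne0$, then $U_i$ has no mass strictly between $t$ and $t-b$ for any $t\in J$. These open intervals cover $J$, so $\Prob(U_i\in J)=0$, contrary to the hypothesis on $J$. Thus $b=0$ and $\tilde F=F$. $\quad\square$

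\section*{Proof of Theorem \ref{th2}}
Under $\theta_0$, the law of $U_i$ charges every open subinterval of $J_0$. So $F_0$ is not a point mass, and $t\mapsto\Prob(U_i\ge t)$ is strictly decreasing on the closure of $J_0$. The equality of the probabilities $p_{\{i\}}$ then shows that
\begin{equation}\label{level}
G_i(\theta;\omega)=G_i(\theta;\omega')\quad\Longrightarrow\quad G_i(\theta_0;\omega)=G_i(\theta_0;\omega').
\end{equation}
Start from a configuration with all $X_j$ in the interior of $\mathcal X$, and recall that $A_{ii}\ge1$.

Moving $X_i$ slightly in a direction orthogonal to $\beta$ leaves $G_i(\theta;\cdot)$ unchanged. By (\ref{level}) that direction is orthogonal to $\beta_0$. Hence $\beta_0$ is a multiple of $\beta$, and the normalization gives $\beta=\beta_0$.

Next replace $Z_i=z$ by a nearby point $z'$, and add $g(z)-g(z')$ to the first coordinate of $X_i$. By (\ref{level}), $g_0(z')-g_0(z)=g(z')-g(z)$. So $g-g_0$ is locally constant on the connected set $\mathcal Z$. It vanishes at $z_*$, and therefore $g=g_0$.

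In (SAE), the thresholds $(-G_i)_{i\in S}$ now agree under the two parameters and cover $J_0^S$. Theorem~\ref{th1} gives $(\lambda,F)=(\lambda_0,F_0)$.

In (SAR), moving the first coordinates of $X_i$ and $X_j$ together in (\ref{level}) shows that $A_{ij}/A_{ii}$ is the same at $\lambda$ and at $\lambda_0$, for every $j$. Thus $e_i^TA(\lambda_0)=c\,e_i^TA(\lambda)$ for some $c>0$, where $e_i$ is the $i$th coordinate vector. Multiplying on the right by $(I-\lambda_0W)(I-\lambda W)$ gives
\[
e_i^T(I-\lambda W)=c\,e_i^T(I-\lambda_0W).
\]
Since $W_{ii}=0$ and $e_i^TW\ne0$, we get $c=1$ and $\lambda=\lambda_0$. Again the thresholds agree. Choose an interval $[v_*-2\delta,v_*+2\delta]$, $\delta>0$, inside the range of $x^T\beta_0+g_0(z)$. For any $u\in(-\delta,\delta)^V$, the vector $v=v_*+(I-\lambda_0W)u$ is attained by some $\omega$, and $Av=v_*/(1-\lambda_0)+u$. So the thresholds cover $J^S$ for an open interval $J\subset J_0$ that does not depend on $S$. Theorem~\ref{th1} gives $F=F_0$. $\quad\square$

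\section*{Proof of Theorem \ref{th3}}
Let $\mathbb M$ be the set of isomorphism classes of connected networks with a root $o$ and marks $\omega_j\in\mathcal X\times\mathcal Z$. Give it the local topology (see Aldous and Lyons, 2007): two elements are close when, for a large $l$, their balls $B(o,l)$ are isomorphic as rooted graphs, with corresponding weights and marks within $1/l$. This space is metrizable. It is compact because the degrees are bounded and the edge weights and marks lie in compact sets. The set $\Theta$ is also compact and metrizable, with the weak topology on $\mathcal F$. For $\mathfrak m\in\mathbb M$ put
\[
D(\mathfrak m,\theta,\theta')=\sum_{r\ge0}2^{-r-|B(o,r)|}\sum_{S\subset B(o,r)}\big(p_S(\theta;\omega)-p_S(\theta';\omega)\big)^2 .
\]

\begin{lemma}\label{l5}
The function $D$ is uniformly continuous on $\mathbb M\times\Theta^2$. Along a convergent sequence in $\mathbb M\times\Theta$, the laws of the $U_j$ at corresponding sites converge weakly.
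\end{lemma}
\textbf{Proof of Lemma~\ref{l5}.} Take a convergent sequence, and identify balls of growing radius with those of the limit. Fix $r$. Stopping the series (\ref{U}) at $k=l$ changes each $G_j$ and $U_j$ by $O(\bar\lambda^l)$ in $L^1$, uniformly. For $j\in B(o,r)$, the truncated variables involve finitely many weights, marks and innovations, so they converge jointly in law. Hence $(G_j,U_j)_{j\in B(o,r)}$ converges in law. Each limiting $U_j$ has a density, so $p_S$ converges for every $S\subset B(o,r)$. The series defining $D$ converges uniformly. Thus $D$ is continuous on a compact space. $\quad\square$\medskip

Let $\mathfrak m_{in}$ be the component of $i$ in $V_n$, rooted at $i$ and marked by the observed covariates. Put $D_n(\theta,\theta')=n^{-1}\sum_iD(\mathfrak m_{in},\theta,\theta')$.\medskip

\noindent\underline{\textbf{Step 1: uniform convergence.}} We show that
\begin{equation}\label{ulln}
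\sup_{\theta\in\Theta}\big|Q_n(\theta)-Q_n(\theta_0)-D_n(\theta,\theta_0)\big|=o_p(1).
\end{equation}
The Cauchy--Schwarz inequality gives $|Q_n(\theta)-Q_n(\theta')|\le3D_n(\theta,\theta')^{1/2}$. By Lemma~\ref{l5}, the functions $Q_n$ and $D_n(\cdot,\theta_0)$ have a common deterministic modulus of continuity. It is therefore enough to treat a fixed $\theta$.

Since $\E(Y_S\mid\omega)=p_S(\theta_0;\omega)$, the conditional mean of $Q_n(\theta)-Q_n(\theta_0)$ is $D_n(\theta,\theta_0)+O(2^{-r_n})$. To control the fluctuations, drop the terms with $r>r_0$ and replace each $Y_j$ by its version truncated at $k=l$. By (\ref{trunc}), the conditional $L^1$ error is at most $C2^{-r_0}+C(r_0)\bar\lambda^{l/2}$. Given $\omega$, the $i$th summand is now a bounded function of the innovations in $B(i,r_0+l)$. The degrees are bounded, so the average over $i$ has conditional variance $O(1/n)$. Letting $n$, then $l$, then $r_0$ tend to infinity proves (\ref{ulln}).\medskip

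\noindent\underline{\textbf{Step 2: separation.}} Fix $\theta\ne\theta_0$. We claim that there are $k$ and $\gamma>0$ such that, for every $n\ge k$ and every $k$-site $i$ of $V_n$, some marking of the network rooted at $i$ gives $D(\cdot,\theta,\theta_0)\ge2\gamma$.

Otherwise, for each $k$ there is a $k$-site of some $V_{n_k}$, $n_k\ge k$, for which $D<1/k$ under all markings. Take a local limit of these rooted networks. Each of the two alternatives defining a $k$-site depends only on a finite ball, and persists when $k$ is decreased. One of them therefore holds at the limiting root for every $k$, so the limit is wide. By Lemma~\ref{l5}, $D=0$ on the limit for every marking, which means that $p_S(\theta;\cdot)=p_S(\theta_0;\cdot)$ for all finite $S$. By the same lemma, the laws of the $U_j$ on the limit under $\theta_0$ lie in the closed set $\mathcal P$. Theorem~\ref{th2} and A4 give $\theta=\theta_0$, a contradiction. This proves the claim.

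By uniform continuity, there are $l$ and $\delta>0$ such that $D(\mathfrak m_{in},\theta,\theta_0)\ge\gamma$ whenever $i$ is a $k$-site and the covariates on $B(i,l)$ are within $\delta$ of the marking just found. Balls of radius $\delta$ in $\mathcal X\times\mathcal Z$ have $\mu$-measure bounded below, by compactness. By A2 and successive conditioning, this event has probability at least some $\pi>0$ given the covariates outside $B(i,l)$.

By A1 and the degree bound, for large $n$ there are at least $cn$ $k$-sites whose balls $B(i,l)$ are disjoint. The number of them at which the event occurs stochastically dominates a binomial variable with parameters $\lceil cn\rceil$ and $\pi$. Hence there is $c_\theta>0$ such that
\[
\Prob\big(D_n(\theta,\theta_0)\ge c_\theta\big)\to1 .
\]

\noindent\underline{\textbf{Step 3: conclusion.}} Let $O$ be an open neighbourhood of $\theta_0$. By Step 2, equicontinuity and compactness, $\inf_{\Theta\setminus O}D_n(\cdot,\theta_0)$ exceeds a positive constant with probability tending to one. On the other hand, (\ref{est}) and (\ref{ulln}) give $D_n(\hat\theta,\theta_0)=o_p(1)$. Thus $\Prob(\hat\theta\in O)\to1$. Since $F_0$ is continuous, weak convergence to $F_0$ implies uniform convergence of the distribution functions. $\quad\square$

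\section*{Proof of Proposition \ref{prop1}}
By compactness and Lemma~\ref{l5}, every element of $\mathcal P$ is the law of $U_o$ on some rooted network.

(i) On any network, the characteristic function $\varphi$ of $U_o$ satisfies $|\varphi(t)|\le|\varphi_0(A_{oo}t)|$, with $A_{oo}\ge1$. So $U_o$ has a real-analytic density $f$. If $Q(-\partial)f=0$ on an interval, then $Q(-\partial)f=0$ on $\R$, and hence $Q(it)\varphi(t)=0$ for all $t$. Since $\varphi$ does not vanish near $0$, $Q=0$.

(ii) Fix an interval $J$ with rational endpoints and an integer $N$. Let $\mathcal F_{J,N}$ be the set of $F\in\mathcal F$ for which
\[
\E\,[Q(\partial)h](U_o)=0\qquad\text{for all }h\in C_c^\infty(J)
\]
holds for some rooted network, some $\lambda\le\bar\lambda$, and some $Q$ of degree at most $N$ whose coefficient vector has unit length. These three objects range over compact sets, so $\mathcal F_{J,N}$ is closed by Lemma~\ref{l5}. By the proof of (i), it contains no convolution with a non-degenerate normal law.

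Such convolutions are dense in $\mathcal F$. Indeed, for $F\in\mathcal F$ and $0<t<1$, the mixture $(1-t)F+t\,\mathcal N(0,1)$ satisfies the exponential moment bound strictly, because $C_1\ge4$. Its convolution with $\mathcal N(0,\sigma^2)$ thus lies in $\mathcal F$ for small $\sigma$. Hence each $\mathcal F_{J,N}$ is nowhere dense, and A4 holds outside the countable union of these sets. $\quad\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ahmed, M.-S., Dabo, S. (2018). Partially linear spatial probit models. arXiv:1803.04142.

Aldous, D., Lyons, R. (2007). Processes on unimodular random networks. \emph{Electronic Journal of Probability}, 12, 1454--1508.

Arduini, T. (2016). Distribution free estimation of spatial autoregressive binary choice panel data models. Working Paper DSE 1052, University of Bologna.

Beran, R., Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. \emph{Annals of Statistics}, 22, 1976--1992.

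Blach\`ere, S., Brofferio, S. (2007). Internal diffusion limited aggregation on discrete groups having exponential growth. \emph{Probability Theory and Related Fields}, 137, 323--343.

Cosslett, S. R. (1983). Distribution-free maximum likelihood estimator of the binary choice model. \emph{Econometrica}, 51, 765--782.

Fox, J. T., Kim, K., Ryan, S. P., Bajari, P. (2012). The random coefficients logit model is identified. \emph{Journal of Econometrics}, 166, 204--212.

Gaillac, C., Gautier, E. (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

Khan, S., Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78, 2021--2042.

Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proceedings of the American Mathematical Society}, 121, 113--123.

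Klein, R. W., Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica}, 61, 387--421.

Kwa\'snicki, M. (2020). Random walks are determined by their trace on the positive half-line. \emph{Annales Henri Lebesgue}, 3. arXiv:1902.08481.

Lei, J. (2013). Smoothed spatial maximum score estimation of spatial autoregressive binary choice panel models. CentER Discussion Paper 2013-061, Tilburg University.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics}, 97, 145--177.

Lii, K. S., Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. \emph{Annals of Statistics}, 10, 1195--1208.

Magnac, T., Maurin, E. (2007). Identification and information in monotone binary models. \emph{Journal of Econometrics}, 139, 76--104.

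Manski, C. F. (1988). Identification of binary response models. \emph{Journal of the American Statistical Association}, 83, 729--738.

Pinkse, J., Slade, M. E. (1998). Contracting in space: an application of spatial statistics to discrete-choice models. \emph{Journal of Econometrics}, 85, 125--154.

Wang, H., Iglesias, E. M., Wooldridge, J. M. (2013). Partial maximum likelihood estimation of spatial probit models. \emph{Journal of Econometrics}, 172, 77--89.

Xu, X., Lee, L.-F. (2018). Sieve maximum likelihood estimation of the spatial autoregressive Tobit model. \emph{Journal of Econometrics}, 203, 96--112.
\endgroup

\end{document}
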